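\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]

\def\Pr{\mathbf{P}}
\def\E{\mathbf{E}}
\def\Reals{\mathbb{R}}
\def\Ball{\mathbb{B}}
\def\cH{\mathcal{H}}
\def\cF{\mathcal{F}}
\def\cE{\mathcal{E}}
\def\cM{\mathcal{M}}
\def\risk{\mathcal{R}}
\def\eps{\varepsilon}
\def\d{\mathrm{d}}
\def\dist{\mathsf{dist}}
\def\diam{\mathsf{diam}}
\def\ent{\mathsf{h}}
\def\Ent{\mathsf{H}}
\def\rate{\bar{\mathsf{h}}}

\title{High-resolution limits of finite-dimensional coding schemes\\ with Lipschitz reconstruction maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper develops a high-resolution theory for coding schemes that represent a random vector in $\Reals^d$ by a point of a compact set in $\Reals^k$ and reconstruct it by an $L$-Lipschitz map. We first prove a counterpart of Zador's quantization theorem for all $k<d$. As $L\to\infty$, the minimum reconstruction error obeys an exact asymptotic formula in which the codebook enters only through its Lebesgue measure, and optimal decoders have an explicit limiting output distribution. We then let $k$ and $d$ grow proportionally and find the asymptotic error in closed form, including the constant, for stationary ergodic sources with finite entropy rate and for memoryless discrete--continuous mixtures. This describes analog compression below the information dimension threshold of Wu and Verd\'u. Finally, for memoryless sources with a density and light tails, we show that one random neural layer attains this limit.
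\end{abstract}

\section{Introduction}\label{sec:intro}

Two classical results describe the best performance of a digital lossy code at small distortion. In a fixed dimension, Zador's theorem \cite{zador,bucklewwise,grafluschgy} gives the asymptotic error of an optimal quantizer with many codewords. For long blocks, the Shannon lower bound is asymptotically tight \cite{linderzamir}, so that the error is determined by the entropy rate of the source. Autoencoders and latent generative models are \textit{analog} codes: the representation ranges over a continuum of low dimension, and the decoder is nonlinear. The dimension alone puts no limit on their accuracy, because space-filling maps exist. The resource that takes the place of the number of codewords is the Lipschitz constant of the decoder, which measures how much a perturbation of the representation can be amplified. We ask for the smallest error that a given latent dimension and a given Lipschitz constant allow.

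Lee and Raginsky \cite{leeraginsky} formalized such schemes and bounded their generalization error. In their bounds for neural nets, the layer norms enter through a product that is a Lipschitz constant of the decoder. They also considered the minimum reconstruction error itself. For finite codebooks they pointed to the classical theory. For continuous codebooks and Lipschitz decoders they derived a lower bound by a covering argument, which they noted might be loose, and gave no upper bound. In this paper, we establish analog counterparts of both classical results. For a codebook $\cH\subset\Reals^k$, a source with density $p$ on $\Reals^d$, and codimension $m=d-k$, the minimum error of $L$-Lipschitz decoders is asymptotic to
\[
J_{k,d}\,\|p\|_{m/(m+2)}\,\big(L^k|\cH|\big)^{-2/m}.
\]
For long blocks with $k/d\to\rho$, a source with information dimension $\gamma>\rho$ and entropy $\rate$, and a ball of unit volume as the codebook, the minimum error per coordinate is asymptotic to
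\[
\frac{\gamma-\rho}{2\pi e}\exp\left(\frac{2(\rate-\rho\log L)}{\gamma-\rho}\right).
\]

Section~\ref{sec:framework} sets up the problem, reviews earlier work, and gives a nonasymptotic lower bound. Section~\ref{sec:limits} contains the two limit theorems, together with a version for data on a manifold. Section~\ref{sec:nets} shows that a single neural layer is asymptotically optimal. The proofs are collected in Appendix~\ref{sec:proof}.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $|A|$ for the Lebesgue measure of a set. The centered closed ball of radius $R$ in $\Reals^n$ is $B^n(R)$, and $\omega_n:=|B^n(1)|$. Cubes are closed and axis-parallel. For $0<r<1$, we put $\|p\|_r:=(\int |p|^r)^{1/r}$. Shannon entropy is denoted by $\Ent$ and differential entropy by $\ent$, both in nats. The pushforward of $\pi$ by $f$ is $f_\sharp\pi$.

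\section{The framework of Lipschitz coding schemes}\label{sec:framework}

Let $Z\sim P$ be a random vector in $\Reals^d$, and let the \textit{codebook} $\cH\subset\Reals^k$ be compact. As in \cite{leeraginsky}, the \textit{expected reconstruction error} of a map $f:\cH\to\Reals^d$ is
\[
\risk(P,f):=\E\min_{h\in\cH}\|Z-f(h)\|^2=\E\,\dist(Z,f(\cH))^2 .
\]
Let $\cF_L$ be the class of all $L$-Lipschitz maps $\cH\to\Reals^d$. The subject of this paper is
\[
\risk(P,\cF_L):=\inf_{f\in\cF_L}\risk(P,f).
\]
For compactly supported $P$, this is also the least squared $2$-Wasserstein distance from $P$ to a generative model $f_\sharp\pi$ with $f\in\cF_L$ and $\pi$ a prior on $\cH$ \cite[Proposition~2.1]{leeraginsky}.

\subsection{Relationship to earlier work}

\paragraph{Vector quantization}
If $P$ has a moment of order greater than $2$ and its absolutely continuous part has density $p$, then the least error of an $n$-point quantizer is $(J_{0,d}\|p\|_{d/(d+2)}+o(1))n^{-2/d}$. The optimal codewords are asymptotically distributed in proportion to $p^{d/(d+2)}$, and Zador's constant satisfies
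\begin{align}\label{eq:zador_const}
J_{0,d}\le\min\left\{\frac d{12},\ \Gamma(1+2/d)\,\omega_d^{-2/d}\right\}.
\end{align}
See \cite{grafluschgy} for these facts. We borrow from this theory the reduction to cubes and the use of a Pierce-type bound for the tails.

\paragraph{Curves and surfaces}
For $k=1$, our problem is that of principal curves of bounded length \cite{kegl}. The closest precedent for our fixed-dimensional theorem is due to Mosconi and Tilli \cite{mosconitilli}, who proved a limit theorem of Zador's type for connected sets of large length. Kobayashi et al.~\cite{kobayashi} observe that a constraint on $k$-dimensional area is vacuous for $k\ge2$, and study a Sobolev constraint on the parametrization instead. Worst-case errors of Lipschitz decoders are the \textit{Lipschitz widths} of Petrova and Wojtaszczyk \cite{petrova}, who compare their order of magnitude with that of entropy numbers. Badger and Schul \cite{badgerschul} build Lipschitz maps by recursively packing cubes in the domain, a device that we use as well. We know of no earlier limit theorem for $k\ge2$.

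\paragraph{Analog compression}
Wu and Verd\'u \cite{wuverdu} showed that, for memoryless discrete--continuous mixtures, R\'enyi's information dimension is the least ratio $k/d$ at which almost lossless compression with a Lipschitz decoder is possible. See \cite{alberti,gutman} for further results on the lossless problem. Dimension-reducing surfaces also appear in joint source--channel coding under the name of Shannon--Kotel'nikov mappings. There, their distortion is estimated by modeling the surface as filling the source space uniformly \cite{floor}.

\subsection{A Shannon lower bound for continuous codebooks}

The \textit{Wills functional} of a compact set $A\subset\Reals^n$, in its Gaussian normalization, is
\[
W(A):=(2\pi)^{-n/2}\int_{\Reals^n}e^{-\dist(x,A)^2/2}\,\d x .
\]
It is unchanged if $A$ is embedded in a Euclidean space of higher dimension. Mourtada \cite[Theorem~4.1]{mourtada} proved that $W(f(A))\le W(A)$ for every $1$-Lipschitz map $f$. His inequality has the following consequence.

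\begin{proposition}\label{prop:slb}
Let $P$ have a finite second moment and finite differential entropy. Then, for every compact codebook $\cH$ and all $L,v>0$,
\[
\ent(P)\le\frac d2\log(2\pi v)+\log W\!\left(\frac{L\cH}{\sqrt v}\right)+\frac{\risk(P,\cF_L)}{2v}.
\]
\end{proposition}

A set of $n$ points has $W\le n$, so for finite codebooks we recover the Shannon lower bound at rate $\log n$. In general, $\log W$ plays the role of the rate of the codebook at resolution $\sqrt v$.

\section{High-resolution limits}\label{sec:limits}

\subsection{A Zador formula in fixed dimension}

Throughout this subsection, $1\le k<d$, $m:=d-k$, and $r:=m/(m+2)$.

\begin{theorem}[fixed dimension]\label{thm:zador}
There is a constant $J_{k,d}\in(0,\infty)$ with the following property. Let $\cH\subset\Reals^k$ be any compact set with $|\cH|>0$. Let $P$ have a finite moment of some order $q>2d/m$, and let $p$ be the density of its absolutely continuous part. Then
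\begin{align}\label{eq:zador}
\lim_{L\to\infty}\big(L^k|\cH|\big)^{2/m}\,\risk(P,\cF_L)=J_{k,d}\,\|p\|_r .
\end{align}
Moreover, suppose that $\|p\|_r>0$ and that $f_L\in\cF_L$ satisfy $\risk(P,f_L)/\risk(P,\cF_L)\to1$. If $\pi$ is the uniform distribution on $\cH$, then $(f_L)_\sharp\pi$ converges weakly to the law with density $p^r/\int p^r$.
\end{theorem}

Thus an analog code behaves like a quantizer with $L^k|\cH|$ codewords in a space of dimension $d-k$. The shape and the topology of the codebook have no effect: a ball, a cube, and a Cantor set of the same measure are equally good. The second assertion concerns generative modeling. Feeding uniform noise into an optimal decoder produces a flattened version of the data distribution, with an exponent that depends only on the codimension.

The classical proof does not carry over, for the following reason. The codewords of a quantizer that serve one region of $\Reals^d$ form a quantizer by themselves. By contrast, the part of $\cH$ that a decoder sends to one region can be an arbitrary collection of fragments. To reassemble them into a cube while keeping the Lipschitz constant, one seems to need gaps as wide as the fragments, which would change the constant in \eqref{eq:zador}. Lemma~\ref{lem:glue} shows that this loss can be avoided. By compactness, a large family of fragments consists mostly of near copies of each other, and near copies can be folded together like an accordion, with very thin gaps.

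The constant is always close to Zador's constant in dimension $m$.

\begin{proposition}\label{prop:const}
For all $1\le k<d$,
\[
\frac{m}{2\pi e}\le J_{k,d}\le J_{0,m}.
\]
If $k\le4$, then also $J_{k,d}\ge\frac m{m+2}\omega_m^{-2/m}$. In particular, $J_{k,k+1}=1/12$ for $k\le4$.
\end{proposition}

By \eqref{eq:zador_const}, the first two bounds differ by a factor of at most $\pi e/6<1.43$, and
\[
J_{k,d}=\frac m{2\pi e}\left(1+O\Big(\frac{\log m}m\Big)\right)\qquad\text{as $m\to\infty$, uniformly in $k$.}
\]
We do not know whether $J_{k,d}=J_{0,m}$ in general.

For singular $P$, the limit in \eqref{eq:zador} is zero. When the data lie on a manifold, the correct normalization uses the intrinsic dimension, and the ambient dimension drops out.

\begin{theorem}[data on a manifold]\label{thm:manifold}
Let $P$ be supported on a compact $C^1$ submanifold $\cM\subset\Reals^d$ of dimension $n>k$, and let $p$ be the density of its absolutely continuous part with respect to the surface measure. Then both conclusions of Theorem~\ref{thm:zador} hold with $m=n-k$, with $J_{k,n}$ in place of $J_{k,d}$, and with integrals taken over $\cM$.
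\end{theorem}

\subsection{A closed form for long blocks}\label{ssec:blocks}

We now let the dimension grow before the Lipschitz constant does. Let $P_d$ be the law of the first $d$ letters of a real source $Z_1,Z_2,\ldots$ with $\E Z_1^2<\infty$. We treat two classes of sources.
\begin{itemize}
\item[(a)] The source is stationary and ergodic, and $\rate:=\lim_d\ent(P_d)/d$ is finite. In this case we set $\gamma:=1$.
\item[(b)] The source is memoryless with law $(1-\gamma)\mu_0+\gamma\mu_1$, where $0<\gamma<1$, $\mu_0$ is discrete with finite entropy, and $\mu_1$ has a density with finite differential entropy. In this case we set
\[
\rate:=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)+(1-\gamma)\Ent(\mu_0)+\gamma\,\ent(\mu_1).
\]
\end{itemize}
In R\'enyi's terminology \cite{renyi}, $\gamma$ is the information dimension and $\rate$ is the $\gamma$-dimensional entropy. Class (b) includes the usual models of sparse signals.

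Fix $\rho\in(0,1]$ and let $k=\lceil\rho d\rceil$. The codebook is the centered Euclidean ball $\Ball_k\subset\Reals^k$ of unit volume; any other radius amounts to rescaling $L$. Let $\underline D(L)$ and $\overline D(L)$ be the lower and upper limits of $\risk(P_d,\cF_L)/d$ as $d\to\infty$.

\begin{theorem}[long blocks]\label{thm:blocks}
Consider a source in class (a) or (b). If $\rho<\gamma$, then, as $L\to\infty$, both $\underline D(L)$ and $\overline D(L)$ equal $(1+o(1))D^*(L)$, where
\begin{align}\label{eq:Dstar}
D^*(L):=\frac{\gamma-\rho}{2\pi e}\exp\left(\frac{2(\rate-\rho\log L)}{\gamma-\rho}\right).
\end{align}
If $\rho\ge\gamma$, then $\overline D(L)=0$ for all sufficiently large $L$.
\end{theorem}

The threshold $\rho=\gamma$ is the one found in \cite{wuverdu}, and \eqref{eq:Dstar} gives the cost of operating below it. The formula is the Shannon lower bound for a source with $\gamma-\rho$ dimensions per letter, coded at $\rho\log L$ nats per letter. Each latent coordinate therefore serves two purposes at once: it removes one dimension of the source, and it supplies $\log L$ nats for describing the others.

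For comparison, take $\gamma=1$ and evaluate the covering bound of \cite[Section~2.2.2]{leeraginsky} with the Shannon lower bound and optimal covers of the ball. After optimizing its parameters, one gets asymptotically $(1-\rho)\rho^{\rho/(1-\rho)}D^*(L)$. That bound thus has the right exponent, but it is too small by a factor that is unbounded as $\rho\to1$.

\section{Neural nets as reconstruction maps}\label{sec:nets}

The decoders behind the preceding results are obtained from an abstract extension theorem. We now show that the limit \eqref{eq:Dstar} can be attained by a decoder of the simplest neural form,
\begin{align}\label{eq:layer}
f(h)=\sigma(Ah+b),
\end{align}
where $\sigma:\Reals\to\Reals$ is applied to each coordinate. We keep the setting of Section~\ref{ssec:blocks}.

\begin{theorem}[one layer]\label{thm:layer}
Let the source be memoryless, with finite differential entropy and finite moments of all orders. Fix $\rho\in(0,1)$ and $\eta>0$. For every sufficiently large $L$, there is a piecewise linear function $\sigma$ with slopes $\pm1$ and with some period $T$, neither depending on $d$, for which the following holds. Let $A=LU$, where $U$ is a uniformly random $d\times k$ matrix with orthonormal columns, and let $b$ be independent of $U$ and uniform on $[0,T]^d$. Then the decoder \eqref{eq:layer} satisfies
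\[
\limsup_{d\to\infty}\frac1d\,\E_{A,b}\,\risk(P_d,f)\le(1+\eta)D^*(L).
\]
\end{theorem}

Consider a net whose $j$th layer has an $L_j$-Lipschitz activation and a weight matrix of spectral norm at most $M_j$, as in \cite[Theorem~4.2]{leeraginsky}. It belongs to $\cF_L$ with $L=\prod_jL_jM_j$. By Theorem~\ref{thm:blocks}, no such net, of any depth or width, has an asymptotically smaller error than a single layer with the same value of this product. The weights of that layer need no training. The source enters only through the activation, a zigzag that crosses each level with a frequency roughly proportional to the source density there. Zigzag maps were used earlier by Bailey and Telgarsky \cite{bailey} to increase the dimension of uniform noise.

\begin{remark}
As in \cite{leeraginsky}, the encoder minimizes exactly over the codebook, and we make no claim about its running time. Except for Proposition~\ref{prop:slb}, our results are asymptotic in $L$.
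\end{remark}

\appendix
\section{Proofs}\label{sec:proof}

We use three facts without further comment. By Kirszbraun's theorem, a Lipschitz map from a subset of a Euclidean space to a Euclidean space extends to the whole space with the same constant. Projection onto a closed convex set is $1$-Lipschitz, so it does not increase distances to points of that set. Finally, $1$-Lipschitz maps on separate domains together form a $1$-Lipschitz map, provided that the distance between any two domains is at least the diameter of the union of their images.

\subsection{Proof of Proposition~\ref{prop:slb}}

Let $f\in\cF_L$ and $S=f(\cH)$. The function
\[
z\mapsto\frac{\exp(-\dist(z,S)^2/2v)}{(2\pi v)^{d/2}\,W(S/\sqrt v)}
\]
is a probability density on $\Reals^d$. The relative entropy of $P$ with respect to it is nonnegative, which gives
\[
\ent(P)\le\frac d2\log(2\pi v)+\log W(S/\sqrt v)+\frac{\risk(P,f)}{2v}.
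\]
Since $S/\sqrt v$ is a $1$-Lipschitz image of $L\cH/\sqrt v$, Mourtada's inequality completes the proof. \qed

\subsection{Four lemmas on patches}

A \textit{patch} of side $\ell$, and of \textit{volume} $\ell^k$, is a $1$-Lipschitz map from a cube of side $\ell$ in $\Reals^k$ to $\Reals^d$. In this subsection and the next, $C$ denotes constants that depend only on $k$, $d$ and $q$.

\begin{lemma}[gluing]\label{lem:glue}
Fix $s,\eta>0$ and a cube $Q\subset\Reals^d$. For all sufficiently large $n$, the images of any $n$ patches of side $s$ with values in $Q$ are contained in the image of one patch of volume $(1+\eta)ns^k$.
\end{lemma}

\begin{proof}
By scaling, assume that all the patches are defined on $[0,1]^k$. Fix $\theta>0$ and an integer $b$ with $\theta b\ge\diam(Q)$. By the Arzel\`a--Ascoli theorem, the $1$-Lipschitz maps $[0,1]^k\to Q$ can be partitioned into finitely many classes, say $K$, each of diameter at most $\theta^2$ in the supremum norm. Divide the given patches of each class into batches of size $b^k$, completing the last batch by repetitions. There are at most $n/b^k+K$ batches.

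Write one batch as $\{f_\nu:\nu\in\{0,\ldots,b-1\}^k\}$. Move the domain of $f_\nu$ by the isometry
\[
\iota_\nu(x)_i:=(1+\theta)\nu_i+\begin{cases}x_i,&\nu_i\text{ even},\\ 1-x_i,&\nu_i\text{ odd}.\end{cases}
\]
If $\theta$ were zero, $x_i$ would be the image of $\iota_\nu(x)_i$ under a triangular wave, which is $1$-Lipschitz. The term $\theta\nu_i$ only moves different intervals further apart. Hence
\[
|\iota_\nu(x)_i-\iota_{\nu'}(x')_i|\ge|x_i-x_i'|+\theta|\nu_i-\nu_i'| .
\]
For $\nu\ne\nu'$, this and the Cauchy--Schwarz inequality give
\begin{align*}
\|f_\nu(x)-f_{\nu'}(x')\|\le\|x-x'\|+\theta^2
&\le\sqrt{1+\theta^2}\,\sqrt{\|x-x'\|^2+\theta^2}\\
&\le\sqrt{1+\theta^2}\,\|\iota_\nu(x)-\iota_{\nu'}(x')\|.
\end{align*}
The batch therefore forms a single $\sqrt{1+\theta^2}$-Lipschitz map on a subset of a cube of side $(1+\theta)b$.

Arrange these cubes in a grid with gaps $\theta b$. They fit in a cube of side
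\[
(1+2\theta)\,b\,\big\lceil(n/b^k+K)^{1/k}\big\rceil=(1+2\theta+o(1))\,n^{1/k}.
\]
Dilate the domain by $\sqrt{1+\theta^2}$ and extend the map to the whole cube. The lemma follows if $\theta$ is small enough.
\end{proof}

Let $\cE(\ell)$ be the infimum of $\int_{[0,1]^d}\dist(z,S)^2\,\d z$ over the images $S$ of patches of side $\ell$.

\begin{lemma}[cubes]\label{lem:cube}
The limit $J=J_{k,d}:=\lim_{\ell\to\infty}\ell^{2k/m}\cE(\ell)$ exists and is finite. Moreover, the following hold for every cube $Q\subset\Reals^d$.
\begin{itemize}
\item[(i)] As $V\to\infty$, there is a patch of volume $V$ with image $S\subset Q$ such that
\[
\int_Q\dist(z,S)^2\,\d z\le(J+o(1))\,|Q|^{1+2/m}V^{-2/m}.
\]
\item[(ii)] For every $V>0$, there is a patch of volume $V$ with image $S\subset Q$ such that $\dist(z,S)^2\le C(|Q|/V)^{2/m}$ for all $z\in Q$.
\item[(iii)] Fix $s>0$. As $n\to\infty$, uniformly over the unions $S$ of the images of $n$ patches of side $s$,
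\[
\int_Q\dist(z,S)^2\,\d z\ge(J-o(1))\,|Q|^{1+2/m}(ns^k)^{-2/m}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
The function $\cE$ is nonincreasing, and in its definition we may assume that $S\subset[0,1]^d$. For $i\in\{2,3\}$, divide $[0,1]^d$ into $i^{kd}$ cubes of side $i^{-k}$. Give each of them a scaled copy of a patch of side $\ell$. Arrange the domains of the copies in a grid with $i^d$ cubes along each axis and with gaps $\sqrt d$. This shows that
\[
\cE\big(i^m\ell+i^d\sqrt d\big)\le i^{-2k}\cE(\ell).
\]
Put $c=3^d\sqrt d$ and $F(x)=\cE(x-c)$ for $x>c$. Then $F(i^mx)\le i^{-2k}F(x)$ for $i=2,3$, and hence for all $i$ of the form $2^a3^b$. The ratio of consecutive integers of this form tends to $1$. By monotonicity,
\[
\limsup_{y\to\infty}y^{2k/m}F(y)\le x^{2k/m}F(x)\qquad\text{for every }x>c.
\]
So the limit exists and is finite, and (i) follows by scaling.

The same argument applies when the integral in the definition of $\cE$ is replaced by the maximum. Since that maximum is at most $d$, its product with $\ell^{2k/m}$ is bounded over all $\ell>0$, which gives (ii). For (iii), project the patches onto $Q$, apply Lemma~\ref{lem:glue} with an arbitrarily small $\eta$, and rescale $Q$ to the unit cube.
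\end{proof}

Fix $q>2d/m$ and put $w(z):=(1+\|z\|)^q$.

\begin{lemma}[universal patch]\label{lem:univ}
There are $\ell_*<\infty$ and $\kappa\in(0,1)$ such that, for every $\ell\ge\ell_*$, some patch of side $\ell$ has an image $U_\ell\subset B^d(C\ell^\kappa)\subset B^d(\ell/2)$ with
\[
\dist(z,U_\ell)^2\le C\,w(z)\,\ell^{-2k/m}\qquad\text{for all }z\in\Reals^d.
\]
\end{lemma}

\begin{proof}
Define $\alpha>0$ by $q=2(d+\alpha k)/m$. Let $\ell\ge1$, and put $\ell_j=2^{-\alpha j}\ell$ and $Q_j=[-2^j,2^j]^d$ for $j\ge0$. For each $j$ with $\ell_j\ge2^j$, take a patch of side $\ell_j$ for $Q_j$ from Lemma~\ref{lem:cube}(ii). Place the domains in a row, leaving a gap $\diam(Q_j)\le2\sqrt d\,\ell_j$ before the $j$th one. After extension and projection, we obtain one patch of side $C\ell$ whose image $S$ contains all the previous images and lies in $B^d(\sqrt d\,\ell^{1/(1+\alpha)})$.

Given $z$, let $j$ be the least index with $z\in Q_j$, so that $2^j\le2(1+\|z\|)$. If $\ell_j\ge2^j$, then
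\[
\dist(z,S)^2\le C\,2^{2jd/m}\ell_j^{-2k/m}=C\,2^{jq}\ell^{-2k/m}.
\]
If $\ell_j<2^j$, the same bound follows from $\dist(z,S)^2\le C4^j$, which holds because $S$ meets $Q_0$. It remains to replace $\ell$ by $\ell/C$.
\end{proof}

\begin{lemma}[placement]\label{lem:place}
Let $\cH\subset\Reals^k$ be compact, and let $\int w\,\d P<\infty$. Fix finitely many numbers $v_i>0$ with $\sum_iv_i<|\cH|$. For each large $L$, let $S_L$ be the union of the images of patches of volumes $v_iL^k$, and assume that $\sup_{z\in S_L}\|z\|=o(L)$. Then
\[
\risk(P,\cF_L)\le\int\dist(z,S_L)^2\,P(\d z)+o(L^{-2k/m}).
\]
\end{lemma}

\begin{proof}
We regard a patch of side $\ell$ as an $L$-Lipschitz map on a cube of side $\ell/L$. We shall place such cubes at independent random positions in $\Reals^k$, and call a point of a cube \textit{lost} if it lands outside $\cH$.

\textit{Step 1: a reserve.} Let $h_0\in\cH$ be a Lebesgue density point. Put $\beta=\frac124^{-2k/m}$ and $C_j=h_0+s4^{-j}[1,2]^k$ for $j\ge1$. Fix $s,\theta>0$ so small that $|C_j\setminus\cH|\le2^{-k}\beta|C_j|$ for all $j$, and that
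\begin{align}\label{eq:room}
\sum_iv_i<(1-3\theta)^k|\cH'|,\qquad\text{where }\cH':=\cH\setminus(h_0+[-s,s]^k).
\end{align}
Let $\ell_j=Ls4^{-j}/2$, and let $j_L$ be the largest $j$ with $\ell_j\ge\ell_*$. For $j\le j_L$, place the universal patch of side $\ell_j$ at a uniformly random position inside $C_j$. Each of its points is lost with probability at most $\beta$. In addition, send $h_0$ to $0$.

The distance from $C_j$ to $h_0$ and to all later cubes is at least $\ell_j/L$, and the corresponding images lie in $B^d(\ell_j/2)$. The map defined so far is therefore $L$-Lipschitz. Let $S'$ be the image of its points that are not lost. Given $z$, try the nearest point of $U_{\ell_j}$ for $j=1,\ldots,j_L$ in turn, and finally the origin. By independence,
\begin{align}\label{eq:reserve}
\E\,\dist(z,S')^2\le Cw(z)\sum_{j\le j_L}\beta^{j-1}\ell_j^{-2k/m}+\beta^{j_L}\|z\|^2\le C_s\,w(z)\,L^{-2k/m},
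\end{align}
where $C_s$ also depends on $s$.

\textit{Step 2: the given patches.} Fix $\eps\in(0,1)$. Call a dyadic cube of side $a$ \textit{good} if its part outside $\cH'$ has measure at most $\eps(\theta a)^k$. By Lebesgue's differentiation theorem, the good cubes have total volume at least $|\cH'|-o(1)$ as $a\to0$. Cut the domains of the given patches, extended if necessary, into pieces of side $(1-3\theta)a$. By \eqref{eq:room}, we can fix $a<s/4$, independently of $L$, so that there are at least as many good cubes as pieces.

Put each piece in its own good cube, at an offset that is uniform on $[\theta a,2\theta a]^k$. Each point is lost with probability at most $\eps$. The pieces are at distance at least $2\theta a$ from each other and at least $s/4$ from the reserve. All images have norm $o(L)$, so the combined map is $L$-Lipschitz for large $L$.

Let $S''$ be the image of all the points that are not lost. It is contained in $f(\cH)$ for some $f\in\cF_L$. By \eqref{eq:reserve} and independence,
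\[
\E\,\dist(z,S'')^2\le\dist(z,S_L)^2+\eps\,C_s\,w(z)\,L^{-2k/m}.
\]
Integrate with respect to $P$, and note that $\eps$ was chosen after $s$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:zador}}

The positivity of $J$ is part of Proposition~\ref{prop:const}, whose proof does not use this theorem. Since $qr/(1-r)=qm/2>d$, H\"older's inequality gives
\begin{align}\label{eq:holder}
\left|\int g^r-\int p^r\right|\le\int|g-p|^r\le C\left(\int|g-p|\,w\right)^r
\end{align}
for all nonnegative functions $g$ and $p$ that are integrable against $w$. In particular, $\|p\|_r<\infty$. Note also that $1/r=1+2/m$.

\paragraph{Upper bound}
Fix $\eps>0$ and $0<\eta<|\cH|/3$. Choose finitely many disjoint cubes $Q_i$ and numbers $g_i>0$ such that $g=\sum_ig_i\mathbf 1_{Q_i}$ satisfies $\int|g-p|\,w\le\eps$. Choose finitely many cubes $Q_j'$, of total volume at most $\eps$, outside which the integral of $w$ against the singular part of $P$ is at most $\eps$. We use three kinds of patches:
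\begin{itemize}
\item for each $Q_i$, a patch from Lemma~\ref{lem:cube}(i), of volume $L^k(|\cH|-3\eta)\,g_i^r|Q_i|/\int g^r$;
\item for each $Q_j'$, a patch from Lemma~\ref{lem:cube}(ii), of volume $L^k\eta\,|Q_j'|/\eps$;
\item the universal patch of volume $L^k\eta$.
\end{itemize}
Their total volume is at most $L^k(|\cH|-\eta)$. The measure $P$ is dominated by the sum of $g(z)\,\d z$, the singular part of $P$ on $\bigcup_jQ_j'$, and a remainder against which $w$ has integral at most $2\eps$. We estimate these three parts with the three kinds of patches, respectively. Lemma~\ref{lem:place} then yields
\[
\limsup_{L\to\infty}L^{2k/m}\risk(P,\cF_L)\le J\|g\|_r(|\cH|-3\eta)^{-2/m}+C(\eps/\eta)^{2/m}+C\eps\,\eta^{-2/m}.
\]
Let $\eps\to0$, using \eqref{eq:holder}, and then let $\eta\to0$.

\paragraph{Lower bound}
We prove a localized statement. Let $A\subset\Reals^d$ be open, let $v>0$, and let $f_L\in\cF_L$ satisfy $\limsup|f_L^{-1}(A)|\le v$ along some sequence $L\to\infty$. We claim that, along this sequence,
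\begin{align}\label{eq:local}
\liminf L^{2k/m}\int_A\dist(z,f_L(\cH))^2\,P(\d z)\ge J\,\|p\mathbf 1_A\|_r\,v^{-2/m}.
\end{align}
The choice $A=\Reals^d$ and $v=|\cH|$ then completes the proof of \eqref{eq:zador}.

Fix $\eps,\eta>0$. Choose finitely many disjoint cubes $Q_i\subset A$ and numbers $g_i>0$ such that $g=\sum_ig_i\mathbf 1_{Q_i}$ satisfies $\int|g-p\mathbf 1_A|\,w\le\eps$. Choose $\delta>0$ such that the closed $2\delta$-neighborhoods of the $Q_i$ are disjoint and contained in $A$. Let $S$ be the union of $f_L(\cH)$ and the image of the universal patch of volume $\eta L^k$. By Lemma~\ref{lem:univ},
\begin{align}\label{eq:replace}
\int_A\dist(z,f_L(\cH))^2\,P(\d z)\ge\sum_ig_i\int_{Q_i}\dist(z,S)^2\,\d z-C\eps\,(\eta L^k)^{-2/m}.
\end{align}
By the same lemma, $\dist(z,S)<\delta$ on every $Q_i$ once $L$ is large.

Extend $x\mapsto f_L(x/L)$ and the universal patch to $1$-Lipschitz maps on $\Reals^k$. Take a grid of cubes of diameter $\delta$, and restrict each of the two maps to the grid cubes that meet its original domain. This gives a family of small patches whose images cover $S$. Assign a small patch to $Q_i$ if its image comes within distance $\delta$ of $Q_i$. Its image then lies in the $2\delta$-neighborhood of $Q_i$, so it lies in $A$, and no patch is assigned twice. The patches assigned to $Q_i$ cover all the points of $S$ that are nearest to points of $Q_i$.

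The assigned cubes that come from $f_L$ lie in the union of $Lf_L^{-1}(A)$ and $(L\cH+B^k(\delta))\setminus L\cH$. The latter set has measure $o(L^k)$ because $\cH$ is compact. Hence the total volumes $V_i$ assigned to the cubes $Q_i$ satisfy
\[
\sum_iV_i\le(v+\eta+o(1))L^k .
\]
This remains true if we add $\lceil\sqrt L\rceil$ arbitrary small patches to each $Q_i$, so we may assume that every $V_i\to\infty$. By Lemma~\ref{lem:cube}(iii) and H\"older's inequality, the sum in \eqref{eq:replace} is at least
\[
(J-o(1))\sum_ig_i|Q_i|^{1+2/m}V_i^{-2/m}\ge(J-o(1))\,\|g\|_r\Big(\sum_iV_i\Big)^{-2/m}.
\]
Letting $L\to\infty$, then $\eps\to0$, and then $\eta\to0$ proves \eqref{eq:local}.

\paragraph{The limiting distribution}
Let $A$ be an open set with a null boundary, and put $\alpha=\int_Ap^r/\int p^r$. Let $u$ be a limit point of $(f_L)_\sharp\pi(A)$. Apply \eqref{eq:local} to $A$ and to the interior of its complement, add the results, and compare with \eqref{eq:zador}. This gives
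\[
\frac{\alpha^{1+2/m}}{u^{2/m}}+\frac{(1-\alpha)^{1+2/m}}{(1-u)^{2/m}}\le1,
\]
where $0/0=0$ and $x/0=\infty$ for $x>0$. By the equality case of H\"older's inequality, $u=\alpha$. Every open set is an increasing union of open sets with null boundaries, so the portmanteau theorem gives weak convergence. \qed

\subsection{Proof of Proposition~\ref{prop:const}}

Let $y_1,\ldots,y_n$ be an optimal quantizer for the uniform law on $[0,1]^m$. Apply Lemma~\ref{lem:glue} to the $n$ patches $x\mapsto(x,y_j)$ on $[0,1]^k$. This gives
\[
\cE\big(((1+\eta)n)^{1/k}\big)\le(J_{0,m}+o(1))\,n^{-2/m}
\]
for every $\eta>0$, and hence $J_{k,d}\le J_{0,m}$.

Next, apply Proposition~\ref{prop:slb} to the uniform law on $[0,1]^d$, with $\cH=[0,1]^k$ and $v=L^{-2k/m}/(2\pi e)$. Since $W([0,a]^k)=(1+a/\sqrt{2\pi})^k$, we get
\[
0\le\frac m2\log(2\pi v)+k\log\big(L+\sqrt{2\pi v}\big)+\frac{\cE(L)}{2v}=-\frac m2+o(1)+\frac{\cE(L)}{2v}.
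\]
Therefore $J_{k,d}\ge m/(2\pi e)$.

For the last bound, we use a theorem of Bezdek and Connelly \cite[Theorem~1]{bezdek}. Suppose that two finite configurations in $\Reals^n$ are joined by a piecewise analytic motion in $\Reals^{n+2}$ along which no pairwise distance increases. Then the union of the balls of radius $R$ around the final configuration has no larger $n$-dimensional volume than the union around the initial one.

Let $f$ be a patch on $[0,L]^k$ with image $S$. The motion $x\mapsto(\cos\tau\cdot x,\ \sin\tau\cdot f(x))$, $0\le\tau\le\pi/2$, increases no distance and takes place in $\Reals^{k+d}$. If $k\le4$, then, after a rigid motion, the theorem applies with $n=d+2$ to every finite subset of the domain. The $R$-neighborhood in $\Reals^{d+2}$ of a set $S\subset\Reals^d$ has volume $\pi\int_{\Reals^d}(R^2-\dist(z,S)^2)_+\,\d z$. Passing to the limit over finite subsets, we obtain
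\[
\int_{\Reals^d}\big(R^2-\dist(z,S)^2\big)_+\d z\le(L+2R)^k\int_{\Reals^m}(R^2-\|y\|^2)_+\,\d y=\frac{2\omega_m}{m+2}(L+2R)^kR^{m+2}.
\]
The left side is at least $R^2-\int_{[0,1]^d}\dist(z,S)^2\,\d z$. Choosing $R$ so that $\omega_mR^mL^k=1$ gives $\cE(L)\ge(\frac m{m+2}-o(1))R^2$, as claimed. For $m=1$, this bound and \eqref{eq:zador_const} both give $1/12$. \qed

\subsection{Proof of Theorem~\ref{thm:manifold}}

We check that the ingredients of the proof of Theorem~\ref{thm:zador} are available on $\cM$, with $m=n-k$ and with constants that may depend on $\cM$.

First, $\cM$ is covered by finitely many Lipschitz images of $[0,1]^n$. Compose these maps with patches from Lemma~\ref{lem:cube}(ii) in dimension $n$, and place the domains in a row with gaps $\diam(\cM)$. This gives a patch with a uniformly bounded image that satisfies the estimate of Lemma~\ref{lem:univ} for all $z\in\cM$. The proof of Lemma~\ref{lem:place} uses that estimate only on the support of $P$, so this lemma also holds.

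Second, fix $\zeta\in(0,1)$. Call a set $\chi(Q)\subset\cM$ a \textit{cell} if $Q\subset\Reals^n$ is a cube and both $\chi$ and $\chi^{-1}$ are $(1+\zeta)$-Lipschitz. All three parts of Lemma~\ref{lem:cube} hold for cells, with surface measure and with $J_{k,n}$, up to factors $1+O(\zeta)$. For (i) and (ii), compose the patches for $Q$ with $\chi$. For (iii), compose the given patches with a $(1+\zeta)$-Lipschitz extension of $\chi^{-1}$ to $\Reals^d$. In both cases, dilate the domains by $1+\zeta$.

Third, since $\cM$ is $C^1$, it is covered by charts that are $(1+\zeta)$-Lipschitz in both directions. Hence step functions on disjoint cells are dense in $L^1$ of every relatively open subset of $\cM$. Likewise, all but an arbitrarily small mass of a singular measure is carried by finitely many cells of arbitrarily small total measure.

The proofs of the upper bound and of \eqref{eq:local} now apply with cells in place of cubes, and we let $\zeta\to0$ at the end. The limiting distribution follows as before, using open sets whose boundaries have surface measure zero. \qed

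\subsection{The distance from a random flat ball to a periodic set}

The radius $R_k$ of $\Ball_k$ satisfies $R_k\le\sqrt k$ and $R_k^2=(1+o(1))k/(2\pi e)$. The following lemma is used for both Theorem~\ref{thm:blocks} and Theorem~\ref{thm:layer}. From here on, $C$ denotes absolute constants.

\begin{lemma}\label{lem:flat}
Fix $\rho\in(0,1)$ and $\eps>0$. Let $M,T,L$ be positive functions of $t$ such that, as $t\to0$,
\[
\log(1/t)\le M\le t^{-o(1)},\qquad T\le M^3,\qquad L\le t^{-O(1)}.
\]
Fix a sufficiently small $t$, and let $d\to\infty$ with $k/d\to\rho$. Then the following holds for all large $d$. Let $\Lambda_1,\ldots,\Lambda_d\subset\Reals$ be any nonempty $T$-periodic sets whose distinct points are at least $M^{-2}$ apart. Suppose that their densities $\nu_i=\#(\Lambda_i\cap[0,T))/T$ satisfy
\begin{align}\label{eq:dense}
\frac1d\sum_{i=1}^d\log\nu_i+\rho\log L+\frac{1-\rho}2\log(2\pi et^2)\ge\eps .
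\end{align}
Then, with $\Lambda=\prod_i\Lambda_i$ and with $U,b$ distributed as in Theorem~\ref{thm:layer},
\[
\E\,\dist(\Lambda,\ b+LU\Ball_k)^2\le(1+\eps)(d-k)\,t^2 .
\]
\end{lemma}

\begin{proof}
Put $m=d-k$, $\nu=\prod_i\nu_i$, and $\beta=e^{-M^2}$. Note that $\beta$ tends to zero faster than any power of $t$. Let $U$ consist of the first $k$ columns of a Haar-distributed matrix $O\in SO(d)$. Define
\[
K=L\Ball_k\times B^m(t\sqrt m),\qquad X=\#\big(\Lambda\cap(b+OK)\big).
\]
We first bound $\Pr(X>0)$ from below by the second moment method, and then apply concentration of measure.

Averaging over $b$ gives $\E X=\nu|K|$, which is at least $1$ for large $d$ by \eqref{eq:dense}. In the same way,
\begin{align}\label{eq:second}
\E X^2\le\nu|K|\max_{x\in\Lambda}\sum_{y\in\Lambda-x}\psi(y),\qquad\psi(y):=\frac{\E\,|K\cap(K+O^{\mathsf T}y)|}{|K|}.
\end{align}
The function $\psi$ is radial and has integral $|K|$. Since $K$ is convex and symmetric, $\psi$ is nonincreasing in $\|y\|$. Fix $x\in\Lambda$, and split the sum at $\|y\|=R_0:=M^4\sqrt d$.

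\textit{Distant points.} Let $s\ge M^4$, so that $s/T\ge M$. By Poisson summation, for every $a\in\Reals$,
\[
\sum_{j\in\mathbb Z}e^{-(a+jT)^2/2s^2}\le\frac{\sqrt{2\pi}\,s}T\sum_{j\in\mathbb Z}e^{-2\pi^2j^2s^2/T^2}\le\frac{\sqrt{2\pi}\,s}T(1+\beta).
\]
Consequently, the number of points of $\Lambda-x$ in $B^d(s\sqrt d)$ is at most
\begin{align}\label{eq:count}
e^{d/2}\sum_{y\in\Lambda-x}e^{-\|y\|^2/2s^2}\le e^{\beta d}\,\nu\,(2\pi es^2)^{d/2}\le d\,e^{\beta d}\,\nu\,|B^d(s\sqrt d)|,
\end{align}
where the last step is Stirling's formula. The superlevel sets of $\psi$ are balls. Applying \eqref{eq:count} to those of radius at least $R_0$ and integrating over the level, we get
\[
\sum_{\|y\|>R_0}\psi(y)\le d\,e^{\beta d}\,\nu|K| .
\]

\textit{Nearby points.} Two balls of radius $t\sqrt m$ in $\Reals^m$ whose centers are at distance $a$ intersect inside a ball of squared radius $(t^2m-a^2/4)_+$. The intersection is thus at most a fraction $e^{-a^2/8t^2}$ of either ball. Let $\Pi$ be the projection onto the last $m$ coordinates. For $y\ne0$ and $t<m/d$, \cite[Lemma~2.2]{dasgupta} gives
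\[
\Pr\big(\|\Pi O^{\mathsf T}y\|^2\le t\|y\|^2\big)\le(etd/m)^{m/2}.
\]
It follows that
\[
\psi(y)\le e^{-\|y\|^2/8t}+(etd/m)^{m/2}.
\]
By separation, the sum of the first term over $\Lambda-x$ is at most
\[
\Big(1+2\sum_{j\ge1}e^{-j^2/(8tM^4)}\Big)^d\le e^{\beta d}
\]
for small $t$. Since $\nu\le M^{2d}$, \eqref{eq:count} shows that there are at most $(CM^6)^d$ points with $\|y\|\le R_0$. As $M\le t^{-o(1)}$, the second term contributes at most $1$ in total when $t$ is small.

Altogether, the sum in \eqref{eq:second} is at most $2d\,e^{\beta d}\nu|K|$. Hence
\begin{align}\label{eq:positive}
\Pr(X>0)\ge\frac{(\E X)^2}{\E X^2}\ge\frac{e^{-\beta d}}{2d}.
\end{align}

\textit{Concentration.} The variable $F=\dist(\Lambda,b+LU\Ball_k)$ is $1$-Lipschitz in $b$, and it is $L\sqrt d$-Lipschitz in $O$ for the Frobenius norm. A $1$-Lipschitz function is subgaussian about its mean, with variance factor $CT^2$ on $[0,T]^d$ and $C/d$ on $SO(d)$ \cite[Chapter~2]{ledoux}. Applying this to the two variables in turn,
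\[
\Pr(|F-\E F|\ge a)\le C\exp\left(-\frac{a^2}{C(L+T)^2}\right),\qquad a>0.
\]
In particular, the variance of $F$ is at most $C(L+T)^2$. If $X>0$, then $F\le t\sqrt m$. Comparing with \eqref{eq:positive}, we obtain
\[
\E F\le t\sqrt m+C(L+T)\sqrt{\beta d+\log(Cd)} .
\]
Since $(L+T)^2\beta=o(t^2)$ as $t\to0$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:blocks}}

Assume first that $\rho<\gamma$. For $a\ge0$, define $t_a=t_a(L)$ by
\begin{align}\label{eq:t}
\rho\log L+\frac{\gamma-\rho}2\log(2\pi et_a^2)=\rate+a .
\end{align}
Then $(\gamma-\rho)t_a^2=e^{2a/(\gamma-\rho)}D^*(L)$, and $t_a$ is a constant multiple of a negative power of $L$.

\paragraph{Lower bound}
Put $v=t_0^2$. In case (b), obtain $Z_i'$ from $Z_i$ by adding independent $N(0,v)$ noise whenever $Z_i$ is an atom of $\mu_0$. Let $Y_i$ equal $Z_i$ in that event, and a fixed extra symbol otherwise. Then
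\[
\ent(Z_1')=\gamma\,\ent(\mu_1)+\frac{1-\gamma}2\log(2\pi ev)+I(Y_1;Z_1').
\]
Mutual information is weakly lower semicontinuous, so $\liminf_{v\to0}I(Y_1;Z_1')\ge I(Y_1;Z_1)=\Ent(Y_1)$. In case (a), set $Z_i'=Z_i$. In both cases, the law $P_d'$ of $(Z_1',\ldots,Z_d')$ satisfies
\[
\lim_{d\to\infty}\frac{\ent(P_d')}d\ge\rate+\frac{1-\gamma}2\log(2\pi ev)-o(1)\qquad\text{as }L\to\infty .
\]
Encoding $Z'$ by the representation of $Z$ shows that $\risk(P_d',\cF_L)\le\risk(P_d,\cF_L)+(1-\gamma)dv$.

For every $\lambda>0$, we have $\dist(x,B^k(R))^2\ge\frac\lambda{1+\lambda}\|x\|^2-\lambda R^2$. The choice $\lambda=k/R^2$ gives
\[
W(B^k(R))\le\big(e+eR^2/k\big)^{k/2}.
\]
Apply Proposition~\ref{prop:slb} to $P_d'$, use this bound with $R=LR_k/\sqrt v$, divide by $d$, and let $d\to\infty$. We get
\[
\rate+\frac{1-\gamma}2\log(2\pi ev)-o(1)\le\frac12\log(2\pi v)+\frac\rho2\log\Big(e+\frac{L^2}{2\pi v}\Big)+\frac{\underline D(L)+(1-\gamma)v}{2v}.
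\]
By \eqref{eq:t}, this reduces to $\underline D(L)\ge(\gamma-\rho-o(1))v=(1-o(1))D^*(L)$.

\paragraph{Upper bound}
We locate the source in a small cell, build a decoder for each cell, and pack these decoders into the codebook. Fix $\eps\in(0,1)$.

\textit{Step 1: cells.} For an integer $N$, let $V_i$ record $\lfloor NZ_i\rfloor$. In case (b), if $Z_i$ is an atom, let $V_i$ instead record this fact and the value of $Z_i$. We use R\'enyi's theorem \cite{renyi}: if a random vector $X\in\Reals^j$ has a finite second moment and finite differential entropy, then
\begin{align}\label{eq:renyi}
\Ent(\lfloor NX\rfloor)-j\log N\to\ent(X)\qquad\text{as }N\to\infty.
\end{align}
Apply it to a sufficiently long block in case (a), and to $\mu_1$ in case (b). For large $N$, the entropy rate of $(V_i)$ is then strictly less than
\[
G:=\rate+\gamma\log N+\eps .
\]
Fix such an $N$, so large that also $e^{-(G+\eps)/\rho}\le1-e^{-\eps/2\rho}$.

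The string $(V_1,\ldots,V_d)$ confines the block $Z=(Z_1,\ldots,Z_d)$ to a cell, namely a cube of side $1/N$ whose dimension is the number of non-atomic letters. Let $n=\min\{d,\lceil\gamma d+d^{2/3}\rceil\}$. By the Shannon--McMillan--Breiman theorem for countable alphabets \cite{chung}, Chebyshev's inequality, and the ergodic theorem, there are at most $e^{dG}$ cells $Q_j$ with the following properties. They contain $Z$ with probability tending to $1$, they have dimension at most $n$, and they lie in $B^d(\Delta R_k/2)$. Here $\Delta$ depends only on $\rho$ and $\E Z_1^2$.

\textit{Step 2: a decoder for each cell.} Put $\ell=Le^{-(G+\eps)/\rho}$ and $t=t_{4\eps}$. Let $\sigma$ be a triangular wave with slopes $\pm1$ and range $[-\eps/2N,\ (1+\eps/2)/N]$. For $y\in[0,1/N]$, the set $\sigma^{-1}(y)$ is periodic and $\eps/N$-separated, and it has density $N/(1+\eps)$. By \eqref{eq:t},
\[
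\gamma\log N+\rho\log\ell+\frac{\gamma-\rho}2\log(2\pi et^2)=2\eps .
\]
Thus \eqref{eq:dense} holds for these sets in dimension $n$, with $\rho/\gamma$ and $\ell$ in place of $\rho$ and $L$. We apply Lemma~\ref{lem:flat} with $M=\log(1/t)$. For large $L$, and then for large $d$, the random $1$-Lipschitz map $x\mapsto\sigma(Ux+b)$ on $\ell\Ball_k$ reconstructs every point of $[0,1/N]^n$ with expected error at most $(1+\eps)(n-k)t^2$.

For each $j$, there is a $1$-Lipschitz map $\Reals^n\to Q_j$ that sends $[0,1/N]^n$ onto $Q_j$. By composition, we get random $1$-Lipschitz maps $g_j:\ell\Ball_k\to Q_j$ with
\begin{align}\label{eq:inner}
\E\,\dist(z,g_j(\ell\Ball_k))^2\le(1+\eps)(n-k)t^2\qquad\text{for all }z\in Q_j .
\end{align}

\textit{Step 3: packing.} As in Shannon's random coding argument, draw independent centers $c_j$ uniformly from $(L-\ell)\Ball_k$. Let $A_j$ consist of the points of $c_j+\ell\Ball_k$ that are at distance greater than $(\ell+\Delta)R_k$ from every other center. These sets lie in $L\Ball_k$ and are at distance at least $\Delta R_k$ from each other. Hence the map equal to $g_j(\cdot-c_j)$ on each $A_j$ is $1$-Lipschitz. Extend it, project onto $B^d(\Delta R_k/2)$, and rescale the domain to obtain $f\in\cF_L$.

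For fixed $j$ and $x\in\ell\Ball_k$, the union bound and the choice of $N$ give
\begin{align}\label{eq:collision}
\Pr(c_j+x\notin A_j)\le e^{dG}\left(\frac{\ell+\Delta}{L-\ell}\right)^k\le\exp\left(d\Big(-\frac\eps2+\frac{\rho\Delta}\ell+o(1)\Big)\right).
\end{align}
For large $L$, this tends to zero as $d\to\infty$. So, with probability tending to $1$, the block $Z$ lies in one of the cells $Q_j$ and a nearest point of $g_j(\ell\Ball_k)$ belongs to the image of $f$. On the complementary event, the error is at most $(\|Z\|+\Delta R_k)^2$. This contributes $o(d)$ to the expectation, because the averages $\|Z\|^2/d$ are uniformly integrable. By \eqref{eq:inner},
\[
\overline D(L)\le(1+\eps)(\gamma-\rho)t^2=(1+\eps)e^{8\eps/(\gamma-\rho)}D^*(L)
\]
for all large $L$. Since $\eps$ is arbitrary, the first assertion follows.

\paragraph{The case $\rho\ge\gamma$}
Keep the cells of Step~1 and take $\ell=3$. For large $k$, the ball $3\Ball_k$ contains a unit cube. It therefore has a $1$-Lipschitz map $g_j$ onto a face of $Q_j$ of dimension $\min\{k,\dim Q_j\}$. The error of this map on $Q_j$ is at most $(n-k)_+=o(d)$. The middle expression in \eqref{eq:collision} tends to zero as soon as $L>3+(3+\Delta)e^{G/\rho}$. For such $L$, Step~3 gives $\overline D(L)=0$. \qed

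\subsection{Proof of Theorem~\ref{thm:layer}}

Here $\gamma=1$ and $\rate=\ent(Z_1)$. Fix $\eps>0$ and let $t=t_{3\eps}$, as defined in \eqref{eq:t}. Let $M$ be the least integer such that $M\ge\log(1/t)$ and $\E(|Z_1|-M)_+^2\le\eps t^2$. Since all moments are finite, $M\le t^{-o(1)}$. Let $\bar Z_i$ be the projection of $Z_i$ onto $[-M,M]$.

\paragraph{The activation}
Divide $[-M,M]$ into $2M^2$ intervals $I_j$ of length $1/M$, open on the right except for the last one. Put
\[
p_j=\Pr(\bar Z_1\in I_j),\qquad n_j=\lfloor M^3p_j\rfloor+1 .
\]
The function $\sigma$ starts at $-M$ and moves at unit speed. It treats the intervals from left to right, crossing $I_j$ alternately upward and downward, with $n_j$ upward and $n_j-1$ downward crossings. On reaching $M$ for the last time, it descends directly to $-M$ and starts again. For large $M$, its period is
\[
T=\frac2M\sum_jn_j\le2M^2+4M\le M^3 .
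\]

Let $z\in I_j$. If $z$ is at distance at least $M^{-2}$ from both endpoints of $I_j$, put $\Lambda(z)=\sigma^{-1}(z)$. This set has $2n_j$ points per period. Otherwise, let $\Lambda(z)$ consist of the preimages of $z$ on the upward crossings of $I_j$, of which there are $n_j$ per period. In both cases, $\Lambda(z)$ is $T$-periodic and $M^{-2}$-separated. Denote its density by $\nu(z)$.

The $M^{-2}$-neighborhood of $\frac1M\mathbb Z$ has vanishing Lebesgue measure in every bounded interval as $M\to\infty$. Since $Z_1$ has a density, the second case occurs for $z=\bar Z_1$ with probability $o(1)$. By \eqref{eq:renyi},
\[
\E\log\nu(\bar Z_1)\ge\sum_jp_j\log\frac{2M^3p_j}T-o(1)\ge\log M-\Ent(\lfloor MZ_1\rfloor)-o(1)=-\rate-o(1).
\]
Fix $L$ so large that the left side exceeds $-\rate-\eps$ and that Lemma~\ref{lem:flat} applies.

\paragraph{The error}
By the law of large numbers and \eqref{eq:t}, the sets $\Lambda_i=\Lambda(\bar Z_i)$ satisfy \eqref{eq:dense} with probability tending to $1$ as $d\to\infty$. The coordinatewise map $\sigma$ is $1$-Lipschitz and sends every point of $\Lambda=\prod_i\Lambda_i$ to $\bar Z=(\bar Z_1,\ldots,\bar Z_d)$. Therefore
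\[
\dist(\bar Z,f(\Ball_k))\le\dist(\Lambda,\ b+LU\Ball_k).
\]
When \eqref{eq:dense} holds, we bound the right side by Lemma~\ref{lem:flat}. When it fails, we bound the left side by $2M\sqrt d$. Since $\E\|Z-\bar Z\|^2\le\eps t^2d$, Minkowski's inequality gives
\[
\limsup_{d\to\infty}\frac1d\,\E_{A,b}\,\risk(P_d,f)\le\Big(\sqrt{(1+\eps)(1-\rho)}+\sqrt\eps\Big)^2t^2 .
\]
Finally, $(1-\rho)t^2=e^{6\eps/(1-\rho)}D^*(L)$. The right side is thus at most $(1+\eta)D^*(L)$ if $\eps$ is small enough. \qed

\end{document}
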